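\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{comm}{Comment}

\begin{document}

\title{Non-existence of factorized single-letter capacity formulas for relay, two-way and feedback multiple-access channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
It is shown that no factorized single-letter formula gives the capacity of the general discrete memoryless relay channel, two-way channel, or two-user multiple-access channel with perfect feedback, even to within an additive constant. Such a formula bounds the rates by Lipschitz functions of finitely many mutual informations, and maximizes over conditional distributions whose admissible set does not depend on the transition probabilities. Its auxiliary alphabets may be arbitrarily large. In contrast, if one stationarity condition is allowed, every discrete memoryless network has an exact single-letter formula, without cardinality bounds.
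\end{abstract}

\section{Introduction}

This paper shows that three classical capacity problems have no single-letter answer of the usual form. They are the relay channel, Shannon's two-way channel, and the two-user multiple-access channel with perfect feedback. By `the usual form' is meant a union, over all distributions with a prescribed factorization, of regions cut out by finitely many information inequalities on the rates. Such formulas will be called factorized. They may use any fixed number of auxiliary random variables, with unbounded alphabets, attached to inputs or to outputs. They may not impose side conditions which involve the transition probabilities. For each such formula, channels are constructed on which its error is unbounded (Theorem~\ref{thm:no}).

The exclusion of side conditions cannot simply be dropped. With one stationarity condition, a short single-letter formula gives the capacity region of every discrete memoryless network (Theorem~\ref{thm:yes}). That formula has no cardinality bounds and is not an algorithm.

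The main observation is a dimension count. Let a channel choose one of several modes at random in each use. Once the conditional distributions in a formula are fixed, each mutual information is an affine function of the mode probabilities, up to an error which does not depend on any alphabet. A formula with $N$ terms therefore responds to at most $N$ directions of change in these probabilities. In the channels built below, some modes create correlation between the users and others consume it. There are more than $N$ kinds of correlation, and supply has to meet demand for all of them at once. Some change then lowers the capacity while the formula hardly moves.

The proofs are self-contained. They require the chain rule, Fano's inequality and random coding, for which see \cite{EK}.

\section{Literature survey}

The two-way channel was introduced in \cite{Sha}. The basic bounds for the other two problems are in \cite{CEG} and \cite{CL}, and multi-letter expressions are in \cite{Kr}. Individual single-letter candidates have been refuted. For example, Shannon's inner bound is not tight \cite{Du}, and a counterexample to the relay characterization proposed in \cite{Po} is given in \cite{Shiu}. The question of what should count as a single-letter characterization is discussed in \cite{Ko}.

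In \cite{Ag17}, Agarwal proves that approximating the capacity of Markov channels with perfect feedback is PSPACE-hard. The motivation given there is the open question whether single-letter characterizations exist in general, with the two-way channel as the example. In \cite{Ag18}, the uncomputability theorem of \cite{EP} is used to exclude formulas with fixed auxiliary alphabets for a class of channels with memory, and the case of memoryless networks is left open. A Gaussian network with uncomputable capacity appears in \cite{Ga}. Arguments of this kind exclude formulas which can be evaluated by an algorithm. A supremum over unbounded alphabets need not be one of those.

On the positive side, Li \cite{Li} describes the capacity regions of general networks by a first-order formula whose depth of quantifier alternation is 17. Salek and Smith \cite{SS} give an exact formula with a stationarity condition for the two-receiver broadcast channel without feedback. Theorem~\ref{thm:yes} adopts their idea of observing a block code at a random time, and covers relaying, feedback and any number of nodes. Stationarity appears earlier in Han's inner bound for the two-way channel \cite{Han}, and the rate expression used here is that of backward decoding \cite{WM}.

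Several ingredients of the construction are also known. Creating correlation through feedback and then exploiting it goes back to \cite{GW} and \cite{Du}. Channels which deliver their inputs only when these satisfy a relation are used in \cite{LALS}. The converse uses the dependence balance method of \cite{HW}, with an enlarged output. Incident points and lines are a standard example of mutual information which cannot be extracted \cite{Mu,KR}. A relay which observes the noise on the direct link appears in \cite{ARY}.

\section{The result}

The definitions and the channels come first. They are followed by four lemmas and the two theorems. Logarithms are to base $2$.

\subsection{Formulas, channel construction and reliable communication}

\paragraph{Networks.}
A discrete memoryless network has finitely many nodes, finite alphabets and a transition law $W(y_1,\dots,y_m|x_1,\dots,x_m)$. There are finitely many independent uniform messages. Message $k$ is given to one node and is demanded by a nonempty set $\Delta_k$ of other nodes. The input of a node is a function of its own messages and its past outputs. A node decodes from its own messages and all its outputs. The capacity region $\mathcal C(W)$ is the closure of the set of rate vectors achievable with vanishing average error probability.

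Three classes are considered.
\begin{itemize}
\item In a \emph{two-way channel}, each of two nodes has a message for the other.
\item In a \emph{multiple-access channel with perfect feedback}, two senders have messages for a receiver, and all three see the same output.
\item In a \emph{relay channel}, a source has a message for a destination and is helped by a third node. The source has no output and the destination has no input.
\end{itemize}

\paragraph{Formulas.}
A \emph{factorized formula} for a class consists of the following data, which are the same for all channels in the class.
\begin{enumerate}
\item A finite list of random variables, generated in order. A \emph{free} entry is an auxiliary variable or a channel input, and is drawn from a conditional distribution given prescribed earlier variables. Every other entry is the tuple of outputs of one channel use. Given all earlier variables, it is drawn from $W$ at the inputs of that use.
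\item Terms $I_1,\dots,I_N$, each a conditional mutual information among these variables. Entropies are a special case.
\item Finitely many inequalities $\langle a,R\rangle\le f(I_1,\dots,I_N)$ on the rate vector $R$. Each $a$ is a nonzero vector with nonnegative entries, and each $f$ is Lipschitz. Linear combinations, minima and maxima are therefore allowed.
\end{enumerate}

A \emph{choice} consists of finite alphabets for the auxiliary variables and conditional distributions for the free entries. A formula may admit all choices, or any set of choices which depends on the channel only through its alphabets. For instance, it may require some variables to be uniform or some maps to be deterministic. Its region $\mathcal F(W)$ is the closed convex hull of the origin and of all $R\ge0$ which satisfy the inequalities for some admissible choice.

Let $\ell$ be the number of channel uses in the list. The formula is \emph{single-letter} if $\ell=1$. For arbitrary $\ell$, it is \emph{tame} if each term has one of the following properties:
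\begin{itemize}
\item it involves only variables generated before the first channel output;
\item it is at most $\Gamma\log|\mathcal Y|$ for all channels and admissible choices, where $\mathcal Y$ is the joint output alphabet and $\Gamma$ is a constant.
\end{itemize}
Shannon's inner and outer bounds, the Cover--Leung region, the cut-set bound, partial decode--forward, and compress--forward in the form of \cite[Theorem 16.4]{EK} are factorized and single-letter. Their $\ell$-letter extensions are tame.

\paragraph{The basic channel.}
Fix integers $D\ge2$ and $t\ge1$. Let $F$ be the field with $2^{Dt}$ elements. For $1\le j\le D$, let $F_j$ be a subset of $F$ with $2^{jt}$ elements. An \emph{item of type $j$} is a pair $A=(\alpha,\alpha')\in F_j\times F$ for user 1, and a pair $B=(\beta,\beta')\in F\times F$ for user 2. These items hold $(j+D)t$ and $2Dt$ bits respectively. Put
\[
\phi(A,B)=\alpha'+\beta'+\alpha\beta .
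\]
Thus $\phi(A,B)=0$ says that the point $A$ lies on the line $B$.

There are $2D$ modes, $(j,+)$ and $(j,-)$ for $1\le j\le D$. For each mode $(j,\pm)$, the input $X_1$ of user 1 contains a table of $t$ items of type $j$. For each mode, the input $X_2$ of user 2 contains one item and an index in $\{1,\dots,t\}$.

A \emph{tilt} is a vector $v\in[-\frac12,\frac12]^D$ with $\sum_jv_j=0$. In each use, independently of the inputs and of the past, the channel draws a mode $\Theta$ with probabilities
\[
\lambda_v(j,\pm)=\frac{1\pm v_j}{2D}.
\]
Let $B$ and $J$ be the item and the index which user 2 supplied for this mode. Let $A$ be entry $J$ of the table which user 1 supplied for this mode. The output is $Y=(\Theta,J,O)$, where
\[
O=\begin{cases}
\phi(A,B)&\text{in mode }(j,+),\\
(A,B)&\text{in mode }(j,-),\text{ if }\phi(A,B)=0,\\
\text{a blank}&\text{in mode }(j,-),\text{ if }\phi(A,B)\ne0.
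\end{cases}
\]

\paragraph{The three versions.}
In the two-way version, both users receive $Y$. In the multiple-access version, both users and the receiver receive $Y$. In the relay version, the source sends $X_1$ and a further symbol $X_0\in F$, and the relay sends $X_2$. The channel also draws an independent uniform $Z\in F$. The relay receives $(Y,Z)$ and the destination receives $(Y,X_0+Z)$.

Each version will be denoted by $W_{t,v}$. Its alphabets do not depend on $v$, and $\log|\mathcal Y|=O(t)$. In all asymptotic statements, $D$ and the formula are fixed and $t\to\infty$. Put
\[
R_1^*=\frac{t}{2D}\sum_{j=1}^D(j+D)=\frac{(3D+1)t}{4},\qquad R_2^*=Dt .
\]

\subsection{Lemmas, theorems and proofs}

\begin{lemma}\label{lem:ach}
In the two-way and multiple-access versions of $W_{t,0}$, a pair $(R_1^*-O(\sqrt t),\,R_2^*-O(\sqrt t))$ is achievable. The relay version has capacity at least $R_1^*+R_2^*-O(\sqrt t)$.
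\end{lemma}

\begin{proof}
The following scheme lets any observer of $Y$ decode both messages, and only user 2 needs feedback. Divide time into blocks of $t$ uses. For each block and each type $j$, the users take fresh items $A_1,\dots,A_t$ and $B_1,\dots,B_t$. User 1 keeps $A_1,\dots,A_t$ in table $(j,+)$ throughout this block, and in table $(j,-)$ throughout the next block.

In the first of these blocks, user 2 supplies index $i$ and item $B_i=(\beta_i,\beta_i')$ for mode $(j,+)$, where $i-1$ is the number of times this mode has occurred so far in the block. The $i$th occurrence thus reveals $y_i=\phi(A_i,B_i)$.

In the second block, user 2 chooses the index $i$ for mode $(j,-)$ in the same way. It supplies the item $(\beta_i,\beta_i'+y_i)$ if $y_i$ was revealed, and an arbitrary item otherwise. In the former case $\phi$ vanishes, since $F$ has characteristic $2$. The output and $y_i$ then determine $A_i$ and $B_i$.

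The number of pairs delivered is the minimum of two binomial variables with parameters $t$ and $1/(2D)$. Each has standard deviation at most $\sqrt t/2$, so the minimum has mean at least $t/(2D)-\sqrt t$. The counts belonging to non-adjacent blocks are independent, so the law of large numbers applies. Summing over $j$ shows that the users deliver at least $R_1^*-O(\sqrt t)$ and $R_2^*-O(\sqrt t)$ bits per channel use.

The positions of the delivered bits depend only on the modes and are known to the observer. Each user therefore faces an erasure pattern which is independent of its data. Filling the items with the bits of random linear codes achieves all smaller rates. This proves the first statement.

In the relay version, run such a code in many successive rounds. The relay sees $Y$ and acts as user 2. Its message in each round consists of as many bits as it can send of the symbols $Z$ from the previous round. There are $Dt=R_2^*$ such bits per use. Each bit it sends uncovers one bit of $X_0$, in which the source has placed further data. The two rates therefore add.
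\end{proof}

\begin{lemma}\label{lem:inc}
Let $A,B$ be random items of type $j$ with $\phi(A,B)=0$, and let $0\le c\le1$. Then
\[
H(A|B)+cH(B|A)-I(A;B)\le\max(j,cD)\,t+1 .
\]
\end{lemma}

\begin{proof}
Given $B$, the item $A$ is determined by $\alpha$ and has at most $2^{jt}$ values. Given $A$, the item $B$ is determined by $\beta$ and has at most $2^{Dt}$ values. Let $\bar A$ be a conditionally independent copy of $A$ given $B$, and put $p=\Pr(A=\bar A)$. Then
\[
H(A|B)=H(A|B,\bar A)\le1+(1-p)jt .
\]
Two distinct points lie on at most one line, so $H(B|A,\bar A)\le pDt$. Also,
\[
I(B;\bar A|A)=H(\bar A|A)-H(\bar A|B)\le I(A;B).
\]
Hence $H(B|A)\le pDt+I(A;B)$. Since $c\le1$, the expression in the lemma is at most $1+(1-p)jt+p\,cDt$.
\end{proof}

For a tilt $v$ and an integer $h$, define
\[
g_v(h)=\sum_{j=1}^Dv_j\,|j-h| .
\]

\begin{lemma}\label{lem:conv}
Let $h\in\{0,\dots,D\}$, $c=h/D$ and $e_t=4\log(2t)+1$. In the two-way and multiple-access versions of $W_{t,v}$, every achievable pair satisfies
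\begin{equation}\label{eq:conv}
R_1+cR_2\le R_1^*+cR_2^*-\frac{t\,g_v(h)}{2D}+e_t .
\end{equation}
The relay version has capacity at most $R_1^*+R_2^*-t\,g_v(h)/(2D)+e_t$.
\end{lemma}

\begin{proof}
Let $M_1,M_2$ be independent finite random variables, independent of the modes. Suppose that in each of $n$ uses of the basic channel, the input of user $i$ is a function of $M_i$ and the past outputs $Y$. Write $\rho$ for the right side of \eqref{eq:conv}. We first show that
\begin{equation}\label{eq:core}
I(M_1;Y^n|M_2)+c\,I(M_2;Y^n|M_1)\le n\rho .
\end{equation}

Enlarge the output to $\tilde Y=(\Theta,J,\tilde O)$ as follows. In mode $(j,+)$, let $\tilde O=(A,\phi(A,B))$ if $j\le h$, and $\tilde O=(B,\phi(A,B))$ if $j>h$. In mode $(j,-)$, let $\tilde O=O$. Put
\[
r_1=I(M_1;\tilde Y^n|M_2),\quad r_2=I(M_2;\tilde Y^n|M_1),\quad r_0=I(M_1,M_2;\tilde Y^n).
\]
By independence, $r_1+r_2-r_0=I(M_1;M_2|\tilde Y^n)\ge0$. Since $\tilde Y$ determines $Y$, the left side of \eqref{eq:core} is at most
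\[
r_1+cr_2\le2r_1+(1+c)r_2-r_0 .
\]

Let $P_\tau=(\tilde Y^{\tau-1},\Theta_\tau)$. The mode $\Theta_\tau$ is independent of $(M_1,M_2,\tilde Y^{\tau-1})$, and $\tilde Y_\tau$ is a function of $(M_1,M_2,P_\tau)$. The chain rule gives
\[
r_0=\sum_\tau H(\tilde Y_\tau|P_\tau),\qquad
r_1=\sum_\tau H(\tilde Y_\tau|M_2,P_\tau)\le\sum_\tau H(\tilde Y_\tau|X_{2\tau},P_\tau),
\]
and symmetrically for $r_2$. It is therefore enough to bound
\begin{equation}\label{eq:one}
2H(\tilde Y|X_2)+(1+c)H(\tilde Y|X_1)-H(\tilde Y)
\end{equation}
for a fixed mode and an arbitrary joint law of the inputs.

Let $V$ consist of $J$ and the indicator that $O$ is blank. It is a function of $\tilde Y$ with at most $2t$ values. Since $B$ is a function of $X_2$ and $A$ is a function of $(X_1,V)$,
\begin{align*}
H(\tilde Y|X_2)&\le\log(2t)+H(\tilde O|B,V),\\
H(\tilde Y|X_1)&\le\log(2t)+H(\tilde O|A,V),\\
H(\tilde Y)&\ge H(\tilde O|V).
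\end{align*}
So \eqref{eq:one} is at most $4\log(2t)$ plus the largest value of
\[
\Lambda=2H(\tilde O|B)+(1+c)H(\tilde O|A)-H(\tilde O)
\]
over the laws of $(A,B)$ conditioned on a value of $V$. Write $\phi$ for $\phi(A,B)$. There are three cases.

In mode $(j,+)$ with $j\le h$,
\[
\Lambda=2H(A|B)-H(A)+cH(\phi|A)\le(j+D)t+cDt=(D+h+j)t .
\]
In mode $(j,+)$ with $j>h$,
\[
\Lambda=H(\phi|B)+(1+c)H(B|A)-H(B)\le Dt+2cDt=(D+2h)t .
\]
In mode $(j,-)$, either the output is blank and $\Lambda=0$, or $\phi=0$ and $\tilde O=(A,B)$. In the latter case Lemma~\ref{lem:inc} gives
\[
\Lambda=H(A|B)+cH(B|A)-I(A;B)\le\max(j,h)\,t+1 .
\]

The average of \eqref{eq:one} over the modes is thus at most
\[
e_t+\frac{t}{2D}\sum_{j=1}^D\Big[(1+v_j)\big(D+h+\min(j,h)\big)+(1-v_j)\max(j,h)\Big].
\]
The bracket equals $D+j+2h+v_j(D+h-|j-h|)$. Since $\sum_jv_j=0$ and $ht=cR_2^*$, the whole expression equals $\rho$. This proves \eqref{eq:core}. For the two-way and multiple-access versions, take $M_1,M_2$ to be the messages. Fano's inequality then gives \eqref{eq:conv}.

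For the relay version, let $M_1$ be the message and put $M_2=Z^n$. The relay's input is a function of $M_2$ and the past $Y$, so \eqref{eq:core} applies. Let $E=X_0^n+Z^n$. Since $X_0^n$ is a function of $M_1$, and $M_2$ is uniform and independent of $M_1$,
\[
I(M_1;E|Y^n)\le nDt-H(M_2|M_1,Y^n)=I(M_2;Y^n|M_1).
\]
The last quantity is at most $nDt=nR_2^*$. Consequently
\[
I(M_1;Y^n,E)\le I(M_1;Y^n|M_2)+I(M_2;Y^n|M_1)\le n\rho+(1-c)nR_2^* .
\]
Fano's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:blind}
Consider a factorized formula with $N$ terms which is single-letter or tame, and take $D=N+2$. There are constants $K,K'\ge0$, depending only on the formula, with the following property.

Let $t\ge1$ and $0<\delta\le\frac12$. Suppose that $R$ satisfies the inequalities for $W_{t,0}$ under some admissible choice. Then there is a tilt $v$ with $\max_j|v_j|=\delta$ such that
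\[
R-(K\delta^2t+K')(1,\dots,1)
\]
satisfies the inequalities, under the same choice, for both $W_{t,v}$ and $W_{t,-v}$. If the formula is single-letter, one can take $K=0$.
\end{lemma}

\begin{proof}
The choice is admissible for every tilt, because the alphabets are unchanged. Keep it fixed. Let $\boldsymbol\Theta$ be the list of the modes in the $\ell$ channel uses. For any groups $G_1,G_2,G_3$ of variables, expanding $I(G_1;G_2,\boldsymbol\Theta|G_3)$ in its two orders gives
\begin{equation}\label{eq:cond}
\big|I(G_1;G_2|G_3)-I(G_1;G_2|G_3,\boldsymbol\Theta)\big|\le H(\boldsymbol\Theta)\le\ell\log(2D).
\end{equation}

Each mode is drawn independently of everything before it. Hence the law of all the variables given $\boldsymbol\Theta=\theta$ is the product of the chosen conditional distributions and the channel laws in the modes $\theta_1,\dots,\theta_\ell$. This law does not involve $v$. A term conditioned on $\boldsymbol\Theta$ is therefore a polynomial
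\[
Q(v)=\sum_\theta\lambda_v(\theta_1)\cdots\lambda_v(\theta_\ell)\,q_\theta ,
\]
whose coefficients $q_\theta\ge0$ do not depend on $v$.

If $\ell=1$, then $Q$ is affine. If the term involves only variables generated before the first output, then $Q$ is constant. In the remaining case, tameness and \eqref{eq:cond} give $Q(0)=O(t)$, uniformly over the choices. For $\max_j|v_j|=\delta$, expanding the products of the factors $1\pm v_j$ then gives
\[
\big|Q(v)-Q(0)-\langle\nabla Q(0),v\rangle\big|\le2^\ell\delta^2Q(0)=O(\delta^2t).
\]

Since $D>N+1$, some nonzero $v\in\mathbb R^D$ is orthogonal to $(1,\dots,1)$ and to the $N$ gradients $\nabla Q(0)$. Scale it so that $\max_j|v_j|=\delta$. On passing from the tilt $0$ to $\pm v$, each term changes by at most $2\ell\log(2D)+O(\delta^2t)$, and the second summand is absent if $\ell=1$.

The right side of each inequality changes by at most a constant times this amount. The entries of each vector $a$ have a positive sum, so lowering all rates by a further constant multiple restores the inequalities.
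\end{proof}

Let $d(W)$ be the Hausdorff distance between $\mathcal F(W)$ and $\mathcal C(W)$ in the maximum norm. Let $C(W)$ be the sum capacity, which for a relay channel is the capacity.

\begin{thm}\label{thm:no}
Consider the class of relay channels, of two-way channels, or of two-user multiple-access channels with perfect feedback. For every factorized formula for this class which is single-letter or tame, there are $\varepsilon>0$ and a sequence of channels $W$ in the class along which
\[
C(W)\to\infty\qquad\text{and}\qquad d(W)\ge\varepsilon\,C(W).
\]
In particular, no such formula gives the capacity region of every channel in the class, exactly or to within an additive constant.
\end{thm}

\begin{proof}
Take $D,K,K'$ from Lemma~\ref{lem:blind}. Fix $\delta\in(0,\frac12]$ with $16KD\delta\le1$, and put $\eta=\delta/(120D)$.

For every tilt, $C(W_{t,v})\ge Dt/2$. Indeed, if user 2 always supplies the item $(0,0)$, the modes $(j,+)$ deliver $\alpha'$, and their total probability is $\frac12$. Also $C(W_{t,v})=O(t)$ uniformly in $v$, by Lemma~\ref{lem:conv}. It is therefore enough to show that, for every large $t$, some tilt has $d(W_{t,v})>\eta t$. Suppose instead that there are arbitrarily large $t$ for which
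\begin{equation}\label{eq:close}
d(W_{t,v})\le\eta t\quad\text{for all tilts }v.
\end{equation}

Consider first the two classes with two rates. A linear function has the same supremum on a set as on its closed convex hull. By Lemma~\ref{lem:ach} and \eqref{eq:close}, a single admissible choice for $W_{t,0}$ therefore allows a pair $R=(R_1^*+b_1,R_2^*+b_2)$ with
\[
2b_1+b_2\ge-4\eta t-o(t).
\]
Lemma~\ref{lem:conv} with $c=0$ and with $c=1$, together with \eqref{eq:close}, gives
\[
b_1\le\eta t+o(t),\qquad b_1+b_2\le2\eta t+o(t).
\]
It follows that $b_1,b_2\ge-6\eta t-o(t)$.

Apply Lemma~\ref{lem:blind} to this choice. It gives a tilt $v$ with $\max_j|v_j|=\delta$ and a pair $R'$ with
\[
R_i'\ge R_i^*-(6\eta+K\delta^2)t-o(t),\qquad i=1,2 .
\]
These rates are positive for large $t$, so $R'$ lies in both $\mathcal F(W_{t,v})$ and $\mathcal F(W_{t,-v})$.

For $1\le h\le D$,
\[
g_v(h+1)-2g_v(h)+g_v(h-1)=2v_h .
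\]
Moreover $g_v(D+1)=g_v(D)$, because $\sum_jv_j=0$. So $|g_v(h)|\ge\delta/2$ for some $h\in\{0,\dots,D\}$. After replacing $v$ by $-v$ if necessary, $g_v(h)\ge\delta/2$. For $c=h/D$, Lemma~\ref{lem:conv} and \eqref{eq:close} give
\[
R_1'+cR_2'\le R_1^*+cR_2^*-\frac{\delta t}{4D}+2\eta t+o(t).
\]
Comparing the two bounds on $R'$ and letting $t\to\infty$ yields
\[
\frac{\delta}{4D}\le14\eta+2K\delta^2\le\frac{29\,\delta}{120D},
\]
which is false.

For the relay channel, Lemma~\ref{lem:ach} and \eqref{eq:close} give an admissible choice for $W_{t,0}$ which allows a rate of at least $R_1^*+R_2^*-\eta t-o(t)$. Apply Lemma~\ref{lem:blind}, and choose $h$ and the sign of $v$ as above. The relay bound of Lemma~\ref{lem:conv} and \eqref{eq:close} give $\delta/(4D)\le2\eta+K\delta^2$, which is again false.
\end{proof}

Now consider an arbitrary network. Introduce finite auxiliary variables $U_k,U_k'$ for each message $k$, and $S_i,S_i'$ for each node $i$. A primed variable has the same alphabet as its unprimed partner. Write $u'_{[i]}$ for the list of those $u_k'$ whose message is given to node $i$. Consider the distributions
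\begin{equation}\label{eq:fact}
p(u,s)\,\prod_ip(x_i|s_i)\;W(y|x)\,\prod_kp(u_k'|u_k)\,\prod_ip(s_i'|s_i,y_i,u'_{[i]})
\end{equation}
which satisfy the stationarity condition
\begin{equation}\label{eq:stat}
(U',S')\text{ has the same distribution as }(U,S).
\end{equation}

\begin{thm}\label{thm:yes}
For every discrete memoryless network, $\mathcal C(W)$ is the closure of the set of $R\ge0$ such that
\[
R_k\le I(U_k;S_i'|U_k')\qquad\text{for all }k\text{ and all }i\in\Delta_k,
\]
for some distribution satisfying \eqref{eq:fact} and \eqref{eq:stat}. The auxiliary alphabets range over all finite sets.
\end{thm}

\begin{proof}
\emph{Achievability.} Draw $G=(U^{(1)},S^{(1)})$ from $p(u,s)$. Apply the remaining factors of \eqref{eq:fact} $n$ times, using the primed variables of one step as the unprimed variables of the next. By \eqref{eq:stat}, every step has the law \eqref{eq:fact}. Put
\[
\mathbf U_k=(U_k^{(1)},\dots,U_k^{(n+1)}),\qquad\mathbf S_i=(S_i^{(2)},\dots,S_i^{(n+1)}).
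\]
The path $\mathbf U_k$ is a stationary Markov chain. The chain rule, applied from the last entry to the first, gives
\begin{align*}
H(\mathbf U_k)&=H(U_k')+nH(U_k|U_k'),\\
H(\mathbf U_k|\mathbf S_i)&\le H(U_k')+nH(U_k|U_k',S_i').
\end{align*}
As in \eqref{eq:cond}, conditioning on $G$ changes a mutual information by at most $H(G)$. Hence
\begin{equation}\label{eq:block}
I(\mathbf U_k;\mathbf S_i|G)\ge nI(U_k;S_i'|U_k')-H(G).
\end{equation}

The paths $\mathbf U_k$ evolve without reference to the channel. They can thus be drawn in advance, and they are independent given $G$. Knowing $G$ and the paths of its own messages, node $i$ can generate its inputs and $\mathbf S_i$ causally, using private randomness. A block of $n$ uses therefore acts as one use of a memoryless channel without feedback, with inputs $\mathbf U_k$, outputs $\mathbf S_i$ and time-sharing variable $G$.

Use independent random codebooks over many such blocks. Let each node decode each message it demands by joint typicality, treating the other messages as noise. This achieves $nR_k<\min_{i\in\Delta_k}I(\mathbf U_k;\mathbf S_i|G)$ for all $k$ at once, with $R_k=0$ if the minimum is zero. The codebooks, the time-sharing sequence and the private randomness can then be fixed without increasing the average error. Letting $n\to\infty$ in \eqref{eq:block} proves achievability.

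\emph{Converse.} Take a code of length $n$, with $L_k$ values for message $k$ and error probability $\gamma$. Run it in consecutive blocks with independent messages. Observe the second block at a uniformly random position $T\in\{1,\dots,n\}$.

Let $U_k$ consist of $T$ and the current value of message $k$. Let $S_i$ consist of $T$, the current messages of node $i$, its earlier outputs in the current block, and its decisions on the preceding block. Let the primed variables be the same quantities one channel use later, where position $n$ is followed by position $1$ of the next block. The blocks are independent and identically distributed and $T$ is uniform, so \eqref{eq:stat} holds.

The input $X_i$ is a function of $S_i$. The variable $U_k'$ is a function of $U_k$ if $T<n$, and holds a fresh independent message if $T=n$. Finally, $S_i'$ is a function of $(S_i,Y_i,U'_{[i]})$. So \eqref{eq:fact} holds.

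The event $T=n$ has probability $1/n$ and is determined by $U_k'$. On this event, for $i\in\Delta_k$, the variable $S_i'$ contains the decision of node $i$ on the message in $U_k$. That message and that decision are jointly independent of the fresh message in $U_k'$. By Fano's inequality,
\[
I(U_k;S_i'|U_k')\ge\frac{(1-\gamma)\log L_k-1}{n}.
\]
Applying this to a sequence of codes with $n\to\infty$ and $\gamma\to0$ shows that every achievable rate vector lies in the stated closure.
\end{proof}

\section{Comments}

\begin{comm}
For a single-letter formula, one can take $\delta=\frac12$ in the proof of Theorem~\ref{thm:no}. Lemma~\ref{lem:conv} gives $C(W_{t,v})\le3Dt$ for large $t$. Hence $\varepsilon=1/(720(N+2)^2)$ works, whatever the coefficients of the formula.
\end{comm}

\begin{comm}
Lemma~\ref{lem:blind} uses nothing about the auxiliary alphabets beyond the chain rule. Theorem~\ref{thm:no} therefore also holds for countable or real-valued auxiliary variables, provided that the terms of the formula are finite.
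\end{comm}

\begin{comm}
Side conditions $f(I_1,\dots,I_N)\ge0$ which contain no rate are outside Theorem~\ref{thm:no}. The proof still restricts them. Suppose that a single-letter formula with finitely many such conditions, each $f$ being Lipschitz, is exact for one of the three classes. The tilt in Lemma~\ref{lem:blind} violates the conditions by at most a constant. So relaxing them by a fixed number of bits must let the formula exceed the capacity by an unbounded amount.
\end{comm}

\begin{comm}
The channels in Theorem~\ref{thm:no} depend on the formula, and their alphabets grow. Nothing is claimed about a formula designed for one channel or for one size of alphabet. Formulas which also minimize over auxiliary distributions are not covered.
\end{comm}

\section{Importance of the result}

Much of the work on these three problems has sought a better factorized inner bound, with more auxiliary variables and more inequalities. Theorem~\ref{thm:no} shows that no single-letter bound of this kind is tight in general, and that a tame formula over a fixed number of letters is not tight either. For formulas of this form, it supplies the example asked for in \cite{Ag17}, and does so for the two-way channel named there.

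The two theorems also locate the obstacle. Apart from \eqref{eq:stat}, the formula in Theorem~\ref{thm:yes} is factorized and single-letter, and it is exact however hard the capacity may be to compute. Condition \eqref{eq:stat} consists of one balance equation for each value of $(U,S)$, so the number of equations can grow with the channel. A factorized formula sees the channel through a fixed number of real quantities, and the channels $W_{t,v}$ require more of them than any fixed number.

\section{Recap and research directions}

One family of channels was used to exclude factorized single-letter formulas, and tame finite-letter formulas, for the relay channel, the two-way channel and the multiple-access channel with perfect feedback. An exact single-letter formula with a stationarity condition was given for all discrete memoryless networks.

The relative error in Theorem~\ref{thm:no} depends on the formula. It is natural to ask whether it can be replaced by an absolute constant.

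The dimension count does not apply to formulas which alternate maximization and minimization over auxiliary variables, or to formulas with two or more letters which are not tame. It would be useful to know whether either kind can replace the stationarity condition.

\end{document}
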